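# THE APPROXIMATION THRESHOLD OF THE 0-EXTENSION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instance of 0-Extension is a weighted graph on $n$ nodes with a semimetric on $k$ of them, the terminals. Every other node must be sent to a terminal, and each edge pays its weight times the distance between the images of its ends. Calinescu, Karloff, and Rabani gave an $O(\log k)$-approximation algorithm, later improved to $O(\log k/\log\log k)$.

We show that the improved ratio is optimal up to a constant factor. Unless 3SAT has randomized algorithms running in time $2^{O(s^\delta)}$ on formulas of size $s$ for every $\delta>0$, no polynomial-time or quasi-polynomial-time algorithm has ratio $o(\log n/\log\log n)$. For every sufficiently large fixed $k$, approximation within $\Omega(\log k/\log\log k)$ is NP-hard. The proof is a direct reduction from set splitting and does not use unique games.

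**Key words.** metric space, hardness of approximation, graph partitioning, weak-type inequality

## 1. Introduction.

Let $(V,E)$ be a graph with nonnegative edge weights $c$, let $T\subseteq V$, and let $d$ be a semimetric on $T$. Karzanov's problem 0-Extension [11] asks for a map $f:V\to T$ that fixes $T$ and minimizes
$$\sum_{uv\in E}c(u,v)\,d(f(u),f(v)).$$
We write $n=|V|$ and $k=|T|$.

Calinescu, Karloff, and Rabani [3] rounded the metric relaxation within a factor $O(\log k)$. Fakcharoenphol, Harrelson, Rao, and Talwar [8] refined their procedure to obtain $O(\log k/\log\log k)$. The integrality ratio of the relaxation was shown to be $\Omega(\sqrt{\log k})$ in [3], and $\Omega(\log^{2/3}k)$ by Schwartz and Tur [15].

For arbitrary algorithms, the only obstacle known in [3] was the APX-hardness of multiway cut [7]. Two kinds of stronger bounds have appeared since. The first grows with the input. Building on work of Chuzhoy and Naor on metric labeling [6], Karloff, Khot, Mehta, and Rabani [10] excluded the ratio $(\log n)^{1/4-\eta}$ for every $\eta>0$, unless NP has quasi-polynomial-time algorithms.

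The second kind concerns fixed $k$. Manokaran, Naor, Raghavendra, and Schwartz [12] convert integrality gaps of the earthmover relaxation into unique games hardness. In this way Chen and Zhu [5] recently obtained hardness $\Omega(\log^{1-\eta}k)$ for every $\eta>0$. A proof of the Unique Games Conjecture has been announced in [13].

We determine the right order in both settings (Theorem 2.6). For every large fixed $k$, we prove NP-hardness of approximation within $\Omega(\log k/\log\log k)$. If 3SAT requires randomized time $2^{s^{\Omega(1)}}$, we prove hardness $\Omega(\log n/\log\log n)$, which matches [8] because $k\le n$. This assumption follows from the randomized exponential time hypothesis. We do not obtain the tight bound in $n$ from $\mathrm P\ne\mathrm{NP}$ alone.

The reduction runs $m$ constraints in parallel, one along each axis of an $m$-dimensional torus, and uses $2^{O(m\log m)}$ terminals. Its gap is the product of two factors $\sqrt m$. The intended solution moves a Euclidean distance of order $\sqrt m$ at unit cost, because it follows the edges of a sparse random graph. It also changes all coordinates at once, whereas a map that is constant on most of the torus must in effect pay for each coordinate separately. We make the last statement precise through a dimension-free inequality for the divergence of a vector field. We apply it twice: once to keep nodes near their intended positions, and once to charge for violated constraints.

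Several ingredients have earlier sources. Long edges to terminals appear in [3, 10], products of constraints in [6], and randomly connected clouds in [15]. Local sparsity of random graphs is exploited in [2, 4], and Chen and Zhu [5] use it to partition small sets of terminals, as we do. The heuristic above is related to Alberti's rank-one theorem [1]. The idea of proving a dimension-free weak-type inequality through an obstacle problem is, to our recollection, due to Ouyang, Spector, and Stockdale [14]. We prove the version we need.

Section 2 gives the reduction and derives the theorems. Section 3 contains the analytic tools, and Section 4 uses them to prove soundness. Section 5 establishes the properties of the random graphs. Throughout, $C$ denotes an absolute constant that may change from line to line, and $o(1)$ refers to $m\to\infty$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.

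## 2. The Reduction.

An instance of Set Splitting is a list of $N$ sets $K=(K_1,\dots,K_4)$ of four elements each. A two-coloring of the elements *splits* $K$ if $K$ receives both colors. Håstad [9, Section 7] proved that for every $\eta>0$ it is NP-hard to distinguish instances in which all sets can be split from those in which at most a fraction $7/8+\eta$ can be. We take $\eta=1/16$ and speak of *yes-instances* and *no-instances*. An *incidence* is a pair $(K,i)$ with $i\in[4]$; its *element* is $K_i$.

**The torus.** Let $\gamma\in[-1,1]^m$ have independent coordinates with density $\omega(t)=\frac{15}{16}(1-t^2)^2$, and let $\gamma'$ be an independent copy. For $x$ uniform in $[0,1)^m$, put $\xi=\lfloor x+\gamma'\rfloor-\lfloor x+\gamma\rfloor$. The coordinates of $\xi$ are independent, identically distributed, symmetric, and bounded by 2. Their probabilities are rational, with some common denominator $b_0$. Set
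$$M=4b_0m^3,\quad P=m^2M,\quad Z=(\mathbb Z/P\mathbb Z)^m,\quad Q=|Z|^{10},\quad W=[Q].$$
Since $b_0^m$ divides $Q$, we can fix vectors $\xi_w$, $w\in W$, such that $\xi_w$ is distributed as $\xi$ when $w$ is uniform. Note that $C^m=Q^{o(1)}$.

**The random graphs.** Let $r=24\cdot10^5$ and $\kappa=2r+2$. For each *type* $\iota\in[4]^m$, each $z\in Z$, and each $q\in\{0,\dots,r\}$, choose an independent uniform permutation $\pi_{\iota,z,q}$ of $W$. For a given $\iota$, define permutations of $Z\times W$ by
$$\Pi_0(z,w)=(z+\xi_w,\ \pi_{\iota,z+\xi_w,0}(w)),\qquad \Pi_q(z,w)=(z,\pi_{\iota,z,q}(w))\quad(q\ge1).$$
The $\kappa$-regular multigraph $X_\iota$ joins each point of $Z\times W$ to its $r+1$ images. Edges with $q\ge1$ are *cloud edges*.

The *displacement* of a walk is the sum in $\mathbb Z^m$ of the vectors $\pm\xi_w$ by which it moves $z$. A walk of length $\ell\le m$ is *fast* if it follows a reduced word in the $\Pi_q^{\pm1}$ and its displacement has norm greater than $C_0\sqrt{\ell m}$. The constant $C_0$ is fixed in Section 5.

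**The terminals.** A terminal is a tuple $t=(z,w,\iota,a)$, where $a=(a_1,\dots,a_m)$ and each $a_j\in\{0,1\}^4$ is nonconstant. Thus
$$k=56^mP^{11m}=2^{\Theta(m\log m)},$$
and $k\le Q^2$. Let $\widehat X$ be the graph on $T$ consisting of one copy of $X_\iota$ for each pair $(\iota,a)$. Let $T(\iota,z)$ be the set of terminals with the given $\iota$ and $z$.

Let $\tau$ be the $M$-periodic function that is 0 on $[0,M/4]$, is 1 on $[M/2,3M/4]$, and is linear on the two remaining intervals. For $j\in[m]$ define
$$\zeta_j(z)=\frac P{2\pi}\Big(\cos\frac{2\pi z_j}P,\ \sin\frac{2\pi z_j}P\Big),$$
$$y_j(t)=(1-\tau(z_j))\,a_j+\tau(z_j)\,a_j(\iota_j)\,(1,1,1,1).$$
Entry $\iota_j$ of $y_j(t)$ is always the bit $a_j(\iota_j)$, and the other three bits fade as $\tau$ increases. Write $\zeta(t)=\zeta(z)$ and $\Phi(t)=(\zeta(t),My(t))\in\mathbb R^{6m}$. For fixed $(\iota,a)$, the map $\Phi$ is $C$-Lipschitz in $z$ and does not depend on $w$.

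A *step* is an edge of $\widehat X$ that lies on no fast walk. It has length 1. In addition, any two terminals $t,t'$ are joined by a *jump*, whose length is an integer between $m+\|\Phi(t)-\Phi(t')\|$ and that number plus 2. Let $d$ be the resulting shortest-path metric. It does not depend on the Set Splitting instance.

> **The Instance**
>
> The nonterminals are the triples $(z,w,e)$, where $z\in Z$, $w\in W$, and $e$ is an $m$-tuple of incidences. The type $\iota(e)$ lists the indices of these incidences. There are four families of edges. Each family's total weight is spread according to the distribution described, and unspecified choices are uniform.
>
> 1. *Graph edges*, total weight 1. Choose $e$ and an edge $(z,w)(z',w')$ of $X_{\iota(e)}$. Join $(z,w,e)$ to $(z',w',e)$.
> 2. *Set links*, total weight $1/m$. Choose $j,w,e$, and $z$ with $z_j\bmod M\in[0,M/4)$. Obtain $e'$ by replacing $e_j$ with a random incidence of the same set. Join $(z,w,e)$ to $(z,w,e')$.
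> 3. *Element links*, total weight $1/m$. Do the same with $z_j\bmod M\in[M/2,3M/4)$ and a random incidence of the same element.
> 4. *Anchors*, total weight $1/(M\sqrt m)$. Join $(z,w,e)$ to the terminal $(z,w,\iota^\circ,a^\circ)$, for one fixed pair $(\iota^\circ,a^\circ)$.

We need four properties of the random choices. They are proved in Section 5.

**Lemma 2.1.** *With probability $1-o(1)$, the following hold.*

(a) *For all $\iota,z$ and all $R\subseteq W$ with $|R|\le Q/2$, at least $|R|$ cloud edges of $X_\iota$ leave $\{z\}\times R$.*

(b) *Every subgraph of $\widehat X$ with $v\le Q^{1/4}$ vertices has at most $(1+1/m)v$ edges.*

(c) *At most a fraction $1/m$ of the edges of $\bigsqcup_\iota X_\iota$ lie on fast walks.*

(d) *For all $\iota,z$ and every map $\varphi:W\to T$, there is a set $B\subseteq T$ of size at most $\kappa^{m+1}Q^{1/8}$ such that at most $10^{-5}Q$ elements $w$ satisfy both of the following conditions:*

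- *$\varphi(w)\notin B$;*
- *for every $q\in[r]$, a path of at most $m$ edges in $\widehat X-T(\iota,z)$ joins $\varphi(w)$ to $\varphi(\pi_{\iota,z,q}(w))$.*

Until Section 5 we assume that these properties hold and that $m$ is large.

**Claim 2.2.** *For all terminals $t,t'$,*
$$\|\Phi(t)-\Phi(t')\|\le C\big(d(t,t')+\sqrt{m\,d(t,t')}\big).$$

*Proof.* Take a shortest path, of length $\ell$. If $\ell<m$, it consists of steps. It is then not fast, so it moves $\Phi$ by at most $C\sqrt{\ell m}$.

Otherwise the path has at most $1+\ell/m$ maximal runs of steps. A run of $\ell'$ steps, cut into pieces of length at most $m$, moves $\Phi$ by at most $C(\ell'+m)$. A jump moves $\Phi$ by at most its length. The total is at most $C\ell$. ■

**Claim 2.3.** *A yes-instance yields a solution of cost at most 9.*

*Proof.* Fix a coloring that splits every set. Assign $(z,w,e)$ to $(z,w,\iota(e),a)$, where $a_j$ lists the colors of the set in $e_j$.

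A graph edge is mapped to distance at most 1 unless it lies on a fast walk, and always to distance at most $m+C\sqrt m$. Since $\iota(e)$ is uniform, property (c) bounds the cost of graph edges by 3. The two ends of a link receive the same value of $\Phi$, so each family of links costs at most $(m+2)/m$. Each anchor is mapped to distance at most $m+2+2M\sqrt m$, so the anchors cost at most 3. ■

**Lemma 2.4.** *There is an absolute constant $\varepsilon>0$ such that, for a no-instance, every solution costs more than $\varepsilon m$.*

We postpone the proof to Section 4 and first draw the conclusions.

**Theorem 2.5.** *Given a sufficiently large $m$ and a Set Splitting instance with $N$ sets, one can construct in randomized time $\mathrm{poly}(n)$ a 0-Extension instance with $k=2^{\Theta(m\log m)}$ and $n\le2kN^m$. With probability $1-o(1)$, its optimum is at most 9 for a yes-instance and exceeds $\varepsilon m$ for a no-instance.*

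*Proof.* There are $P^{11m}(4N)^m\le kN^m$ nonterminals. Apply Lemma 2.1, Claim 2.3, and Lemma 2.4. ■

**Theorem 2.6.**

1. *There is $c_1>0$ such that, for every sufficiently large fixed $k$, it is NP-hard to approximate 0-Extension with $k$ terminals within $c_1\log k/\log\log k$.*
2. *Suppose there is $\delta>0$ such that 3SAT has no bounded-error algorithm running in time $2^{O(s^\delta)}$ on formulas of size $s$. Then for every $A\ge1$ there is $c_2>0$ such that no randomized algorithm running in time $\exp(O(\log^An))$ has ratio $c_2\log n/\log\log n$ on all sufficiently large instances.*

*Proof.* For the first part, take the largest $m$ whose construction has at most $k$ terminals. Then $m=\Omega(\log k/\log\log k)$. Fix permutations satisfying Lemma 2.1, which makes the reduction deterministic and polynomial. Reach exactly $k$ terminals by adding isolated ones at distance $\max d$ from all others. The optimum is unchanged, since nodes assigned to new terminals can all be reassigned to one old terminal at no extra cost.

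For the second part, reduce a formula of size $s$ to Set Splitting with $N=s^{O(1)}$, and take $m=\lceil s^{\delta/(2A)}\rceil$. Then $\log n=\Theta(m\log m)$, with constants depending on $\delta$ and $A$. Hence $\log n/\log\log n=O(m)$. For small $c_2$, the algorithm would distinguish the two cases of Theorem 2.5 in time $2^{O(s^\delta)}$. ■

## 3. Vector Fields That Are Often Constant.

Let $\mathbb T=(\mathbb R/P\mathbb Z)^m$, with the uniform probability measure. Pointwise, $|\operatorname{div}F|$ can be as large as $\sqrt m\,\|DF\|$. The next lemma shows that no such factor is lost in distribution.

**Lemma 3.1.** *For every $C^1$ map $F:\mathbb T\to\mathbb R^m$ and every $\lambda>0$,*
$$\Pr[\,|\operatorname{div}F|>\lambda\,]\le\frac2\lambda\,\mathbb E\|DF\|.$$

*Proof.* Over matrix fields $A$ in the Sobolev space $H^1(\mathbb T;\mathbb R^{m\times m})$, minimize
$$\mathbb E\Big[\tfrac12\|\nabla A\|^2+\lambda\|A\|-\langle DF,A\rangle\Big].$$
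The functional is convex and continuous. It is coercive by Poincaré's inequality, since $DF$ has mean zero. So a minimizer $A$ exists. The optimality condition provides a matrix field $\Lambda$ with
$$DF=\Lambda-\Delta A,\qquad\|\Lambda\|\le\lambda,\qquad\Lambda=\lambda A/\|A\|\ \text{ on }\ \Omega=\{A\ne0\}.\tag{3.1}$$
In particular $\Delta A\in L^2$, so $A\in H^2$. The weak gradient of a Sobolev function vanishes almost everywhere on its zero set. Applying this twice, all second derivatives of $A$ vanish almost everywhere outside $\Omega$. Therefore $\Lambda=DF$ there.

Take the inner product of the equation in (3.1) with $A/\sqrt{\|A\|^2+\eta}$ and integrate. This test field is the gradient of a convex function evaluated at $A$, so $-\Delta A$ contributes a nonnegative amount. Letting $\eta\to0$ gives $\lambda\Pr[\Omega]\le\mathbb E[\mathbf 1_\Omega\|DF\|]$. Consequently
$$\Pr[\Omega]\le\mathbb E\|DF\|/\lambda,\qquad\mathbb E\|\Lambda\|^2\le\lambda\,\mathbb E\|\Lambda\|\le\lambda\,\mathbb E\|DF\|.\tag{3.2}$$

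Define an operator $\mathcal R$ from matrix fields to scalar functions by
$$\widehat{\mathcal RA}(\nu)=\sum_{i,j}\frac{\nu_i\nu_j}{\|\nu\|^2}\,\widehat A_{ij}(\nu)\quad(\nu\ne0),\qquad\widehat{\mathcal RA}(0)=0.$$
It is a contraction in $L^2$. Moreover $\mathcal R(DF)=\operatorname{div}F$ and $\mathcal R(\Delta A)=\sum_{i,j}\partial_i\partial_jA_{ij}$. Thus $\operatorname{div}F=\mathcal R\Lambda$ almost everywhere outside $\Omega$. Chebyshev's inequality and (3.2) finish the proof. ■

We next pass from functions on $Z$ to functions on $\mathbb T$. The variables $\omega'(\gamma_j)/\omega(\gamma_j)$ are orthogonal and have second moment 10. Hence, for $\rho>0$ and any vector-valued $h$ with $\|h\|\le1$, Bessel's inequality gives
$$\|D_x\,\mathbb E\,h(x+\rho\gamma)\|\le4/\rho.\tag{3.3}$$
Plain averaging is too sensitive to rare values, so we discard outliers one scale at a time.

Given $\psi:Z\to\mathbb R^p$ and $x\in\mathbb T$, let $Y_x,Y_x'$ be independent copies of $\psi(\lfloor x+\gamma\rfloor)$. Put $\sigma(x)=\mathbb E\|Y_x-Y_x'\|$. Call $x$ *flat* if $Y_x$ takes some value with probability greater than $0.8$.

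**Lemma 3.2.** *There is a $C^1$ map $G:\mathbb T\to\operatorname{conv}\psi(Z)$ such that, for every $x$,*
$$\|DG(x)\|\le C\sigma(x),\qquad\mathbb E\|G(x)-Y_x\|\le C\sigma(x),$$
*and $DG(x)=0$ if $x$ is flat.*

*Proof.* Choose radii $R_\ell=2^\ell R_0$ for $0\le\ell\le L$. Here $R_0>0$ is smaller than every nonzero distance in $\psi(Z)$, and $R_L$ is at least its diameter. Fix a smooth nondecreasing $\theta$ that is 0 on $[0,0.6]$ and 1 on $[0.8,1]$. For $y\in\psi(Z)$, define the following functions of $x$:
$$p_y=\Pr[Y_x=y],\qquad q_{\ell,y}=\Pr[\|Y_x-y\|\le R_\ell],\qquad b_\ell=\sum_yp_y\,\theta(q_{\ell,y}).$$
The $b_\ell$ are nondecreasing in $\ell$, and $b_L=1$. With $b_{-1}=0$, put
$$G_\ell=\frac1{b_\ell}\sum_yp_y\,\theta(q_{\ell,y})\,y,\qquad G=\sum_{\ell=0}^L\big(\theta(b_\ell)-\theta(b_{\ell-1})\big)G_\ell.$$
Only terms with $b_\ell\ge0.6$ matter. So $G$ is a $C^1$ convex combination of values of $\psi$.

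The sets $H_\ell=\{y:q_{\ell,y}>1/2\}$ increase with $\ell$ and have diameter at most $2R_\ell$. Also $G_\ell\in\operatorname{conv}H_\ell$. By (3.3), $\|\nabla q_{\ell,y}\|\le4$ and $\|\nabla b_\ell\|\le C$. Furthermore,
$$b_\ell\,DG_\ell=\sum_y\theta(q_{\ell,y})(y-G_\ell)\otimes\nabla p_y+\sum_yp_y\,(y-G_\ell)\otimes\nabla\theta(q_{\ell,y}).$$
Only $y\in H_\ell$ contribute. The first sum has norm at most $CR_\ell$ by (3.3), and the second by the triangle inequality. Summation by parts gives
$$DG=\sum_\ell\big(\theta(b_\ell)-\theta(b_{\ell-1})\big)DG_\ell+\sum_{\ell<L}(G_\ell-G_{\ell+1})\otimes\nabla\theta(b_\ell).$$

Fix $x$, and let $\ell^*$ be the least index with $b_{\ell^*}>0.8$. Larger indices contribute nothing. Hence $\|DG\|\le CR_{\ell^*}$ and $G\in\operatorname{conv}H_{\ell^*}$.

Suppose $\ell^*=0$, as happens at every flat point. Near $x$, the map $G$ then equals the unique value $y$ with $p_y>1/2$. So $DG=0$ and $\mathbb E\|G-Y_x\|\le2\sigma$.

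Suppose $\ell^*>0$. Since $b_{\ell^*-1}\le0.8$, the values $y$ with $q_{\ell^*-1,y}<0.8$ have total probability at least $0.2$. Thus $\|Y_x-Y_x'\|>R_{\ell^*-1}$ with probability at least $0.04$, and $R_{\ell^*}\le50\sigma$. Finally, every $y\in H_{\ell^*}$ satisfies $\mathbb E\|y-Y_x\|\le R_{\ell^*}+2\sigma$, and by convexity so does $G$. ■

For uniform $x\in\mathbb T$, the pair $(\lfloor x+\gamma\rfloor,\lfloor x+\gamma'\rfloor)$ is distributed as $(z,z+\xi)$, with $z$ uniform and independent of $\xi$. The next claim therefore bounds the mean of $\sigma$ for a random slice $\psi(\cdot,w)$.

**Claim 3.3.** *Let $\psi:Z\times W\to\mathbb R^p$, and let $s$ be the average of $\|\psi(u)-\psi(u')\|$ over the edges $uu'$ of $X_\iota$. For independent $z,w,\xi$, with $z$ and $w$ uniform,*
$$\mathbb E\|\psi(z,w)-\psi(z+\xi,w)\|\le Cs.$$

*Proof.* We first show that $\mathbb E\|\psi(z,w)-\psi(z,w')\|\le Cs$ for an independent uniform $w'$. For indicator functions this is property (a). It extends to real functions by integrating over level sets, and to vectors by projecting onto a Gaussian direction.

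Now write $\Pi_0(z,w')=(z',w'')$. This point is uniform, and $z'=z+\xi_{w'}$. Apply the triangle inequality along $(z,w),(z,w'),(z',w''),(z',w)$. ■

## 4. The Cost of a No-Instance.

Fix a no-instance and a solution $f$ of cost at most $\varepsilon m$, where $0<\varepsilon<1$ is a constant. The constants $C$ do not depend on $\varepsilon$. By Claim 2.2 and Jensen's inequality, the average of $\|\Phi(f(u))-\Phi(f(u'))\|$ is at most
$$C\sqrt\varepsilon\,m\ \text{ on graph edges},\qquad Cm^2\ \text{ on links},\qquad Cm^{3/2}M\ \text{ on anchors}.\tag{4.1}$$

A nonterminal $u=(z,w,e)$ is *at home* if $d(f(u),T(\iota(e),z))<m$. Let $\beta$ be the fraction of nonterminals that are not at home.

Define $g(u)\in[0,1]^m$ by letting $g_j(u)$ be entry $\iota(e)_j$ of $y_j(f(u))$. Steps preserve the type, so $g(u)\in\{0,1\}^m$ when $u$ is at home. Write $z^{(j)}$ for $z$ with $M/2$ added to coordinate $j$, and put
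$$I=\mathbb E_{j,z,w,e}\big(g_j(z,w,e)-g_j(z^{(j)},w,e)\big)^2.$$

**Lemma 4.1.** $\beta\le10^{-5}+C\sqrt\varepsilon+o(1)$.

**Lemma 4.2.** $1/16\le52\beta+16I+o(1)$.

**Lemma 4.3.** $I\le20\beta+C\varepsilon^{1/8}+o(1)$.

*Proof of Lemma 2.4.* The three lemmas give $1/16\le372\cdot10^{-5}+C\varepsilon^{1/8}+o(1)$. This is false for small $\varepsilon$ and large $m$. ■

The proof of Lemma 4.1 uses the following partition.

**Claim 4.4.** *Every set $U\subseteq T$ of size at most $Q^{1/4}$ has a random partition into pieces of $d$-diameter at most $4m$ that separates the ends of each step inside $U$ with probability at most $2/m$.*

*Proof.* By property (b) and Hall's theorem, each step inside $U$ can distribute weight $m/(m+1)$ between its ends so that no vertex receives more than 1. This is a fractional matching between steps and vertices. Write it as a convex combination of matchings, sample one, and keep the matched steps. Each step is lost with probability $1/(m+1)$.

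Each resulting component is a breadth-first tree plus at most one edge. Choose a uniform residue modulo $m$, and delete the edges between depths $i$ and $i+1$ for all $i$ in that residue class. Each remaining component consists of at most two subtrees of depth less than $m$, joined by the extra edge. These components are the pieces. ■

*Proof of Lemma 4.1.* For each $e$, apply property (d) to the maps $w\mapsto f(z,w,e)$, and let $B_e$ be the union over $z$ of the resulting sets.

Suppose $u$ is not at home and $d(f(u),f(u'))<m$. A shortest path between these terminals consists of steps and avoids $T(\iota(e),z)$. At most a fraction $(r+1)\varepsilon$ of nonterminals have an outgoing cloud edge mapped to distance $m$ or more. Hence
$$\beta\le10^{-5}+C\varepsilon+\Pr[f(z,w,e)\in B_e].\tag{4.2}$$
We bound the last term by making the position locally constant near $B_e$ and applying Lemma 3.1.

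For each $e$, choose $R$ uniformly in $\{0,\dots,m-1\}$. Let $U_e$ consist of the terminals within $R$ steps of $B_e$. Then
$$|U_e|\le|Z|\,\kappa^{2m+2}Q^{1/8}\le Q^{1/4}.$$
Partition $U_e$ by Claim 4.4. Give each piece a representative terminal and its own vector from an orthonormal family. For $t\in U_e$, let $\bar t$ and $\chi(t)$ be the representative and the vector of its piece. For $t\notin U_e$, put $\bar t=t$ and $\chi(t)=0$.

A step has exactly one end in $U_e$ with probability at most $1/m$. Summing along a shortest path,
$$\Pr[\chi(t)\ne\chi(t')]\le3d(t,t')/m\tag{4.3}$$
when $d(t,t')<m$. For larger distances (4.3) is trivial.

Let $\psi(u)=\zeta(\overline{f(u)})$. By Claim 2.2, $\|\psi(u)-\zeta(f(u))\|\le Cm$. On a graph edge whose ends have equal $\chi\circ f$, the map $\psi$ varies by no more than $\zeta\circ f$ does. By (4.1) and (4.3), the expected average variation on graph edges is therefore at most $C\sqrt\varepsilon\,m$ for $\psi$, and at most $C\varepsilon$ for $\chi\circ f$.

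Apply Lemma 3.2 to each slice $\psi(\cdot,w,e)$, obtaining $G=(G_1,\dots,G_m)$ with $G_j\in\mathbb R^2$ and $\|G_j\|\le P/2\pi$. Below, expectations are over $x,w,e$ and the partitions. Claim 3.3 and the anchor bound in (4.1) give
$$\mathbb E\|DG\|\le C\sqrt\varepsilon\,m,\qquad\mathbb E\|G(x)-\zeta(x)\|\le Cm^{3/2}M=o(P\sqrt m).$$

Define $F_j(x)=\langle G_j(x),\partial_j\zeta_j(x)\rangle$. The vector $\partial_j\zeta_j$ has norm 1, and $\partial_j^2\zeta_j=-(2\pi/P)^2\zeta_j$. Thus $\|DF\|\le\|DG\|+\sqrt m$. At a flat point,
$$-\operatorname{div}F=\Big(\frac{2\pi}P\Big)^2\langle G(x),\zeta(x)\rangle\ge m-\frac{2\pi\sqrt m}P\,\|G(x)-\zeta(x)\|.$$
The right side exceeds $m/2$ with probability $1-o(1)$. Lemma 3.1 now yields
$$\Pr[x\text{ is flat}]\le C\sqrt\varepsilon+o(1).$$

Finally, sample $\chi(f(\lfloor x+\gamma\rfloor,w,e))$ twice, using $\gamma$ and $\gamma'$. By Claim 3.3, the samples differ with overall probability at most $C\varepsilon$. A nonzero value of $\chi$ determines $\psi$. So if $x$ is not flat and the first sample is nonzero, the second differs from it with probability at least $0.2$. It follows that
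$$\Pr[f(z,w,e)\in U_e]\le\Pr[x\text{ is flat}]+C\varepsilon.$$
Since $B_e\subseteq U_e$, the lemma follows from (4.2). ■

*Proof of Lemma 4.2.* Choose uniformly $j$, $w$, all entries of $e$ other than $e_j$, and $z$ with $z_j\bmod M\in[0,M/4)$. For an incidence $h$, let $u(h)$ and $u^*(h)$ be the nonterminals with $e_j=h$ at positions $z$ and $z^{(j)}$, respectively.

The *pattern* of a nonterminal $u$ is $y_j(f(u))$ rounded to $\{0,1\}^4$. For a node at home, Claim 2.2 shows that the rounding error is at most $Cm/M=o(1)$. If $u(h)$ is at home, its pattern is nonconstant. If $u^*(h)$ is at home, its pattern is constant. By (4.1) and $m^2/M=o(1)$, only an $o(1)$ fraction of links, by weight, join nodes at home with different patterns.

For each element $v$, choose a uniform incidence $h_v$ of $v$. Color $v$ with the first bit of the pattern of $u^*(h_v)$. Independently choose a set $K$ and an index $i_0$. Consider the thirteen nodes
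$$u(K,i_0)\qquad\text{and}\qquad u(K,i),\ \ u^*(K,i),\ \ u^*(h_{K_i})\quad(i\in[4]).$$
Suppose that all are at home and that, for every $i$:

- $u(K,i_0)$ and $u(K,i)$ have the same pattern;
- $g_j(u(K,i))=g_j(u^*(K,i))$;
- $u^*(K,i)$ and $u^*(h_{K_i})$ have the same pattern.

Then the colors of $K$ form the pattern of $u(K,i_0)$, so $K$ is split.

Our restriction on $z_j$ has probability $1/4$. Averaging over $i$, some node among the thirteen is not at home with probability at most $13\cdot4\beta$. The pairs in the first and third conditions are distributed as links, and contribute $o(1)$. The second condition fails for some $i$, with both nodes at home, with probability at most $4\cdot4I$. On the other hand, $K$ is unsplit with probability at least $1/16$. ■

*Proof of Lemma 4.3.* For fixed $e$, the map $Mg$ is a coordinate projection of $\Phi\circ f$. Apply Lemma 3.2 to each slice $g(\cdot,w,e)$, obtaining $G:\mathbb T\to[0,1]^m$. Expectations again include $w$ and $e$. By (4.1) and Claim 3.3,
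$$\mathbb E\sigma\le C\sqrt\varepsilon\,m/M=o(1),\qquad\mathbb E\|DG\|\le C\sqrt\varepsilon\,m/M.\tag{4.4}$$
As $\mathbb E\|G(x)-Y_x\|=o(1)$, we also have
$$\frac1m\sum_j\mathbb E\big(G_j(x)-G_j(x^{(j)})\big)^2\ge I-o(1).\tag{4.5}$$

Distinct values of $g$ at nodes at home are at distance at least 1. So $\Pr[Y_x\ne Y_x']\le2\beta+o(1)$. At a point that is not flat, the two samples differ with probability at least $0.2$. Therefore
$$\Pr[x\text{ is not flat}]\le10\beta+o(1).\tag{4.6}$$

Put $\rho=\varepsilon^{-1/4}M/\sqrt m$ and $\widetilde G(x)=\mathbb E_\gamma G(x+\rho\gamma)$. Every matrix $A$ satisfies $\mathbb E\|A\gamma\|\le\|A\|$. Integrating along segments and using (4.4),
$$\frac1m\sum_j\mathbb E|\widetilde G_j-G_j|\le\frac\rho{\sqrt m}\,\mathbb E\|DG\|\le C\varepsilon^{1/4}.\tag{4.7}$$
Define
$$H(x)=\frac1m\sum_jG_j(x)\big(\widetilde G_j(x)-\widetilde G_j(x^{(j)})\big)\in[-1,1].$$
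By translation invariance, $G_j(x)(G_j(x)-G_j(x^{(j)}))$ has the same mean as $\frac12(G_j(x)-G_j(x^{(j)}))^2$. Thus (4.5) and (4.7) give
$$\mathbb EH\ge I/2-C\varepsilon^{1/4}-o(1).\tag{4.8}$$

Let $\mathbf e_j$ be the $j$th unit vector, and define
$$F_j(x)=-G_j(x)\int_0^{M/2}\widetilde G_j(x+t\mathbf e_j)\,dt.$$
At flat points, $\operatorname{div}F=mH$. The integral is at most $M/2$, and by (3.3) its gradient has norm at most $2M/\rho$. Hence
$$\mathbb E\|DF\|\le\frac M2\,\mathbb E\|DG\|+\frac{2M\sqrt m}\rho\le C\varepsilon^{1/4}m.$$
Apply Lemma 3.1 with $\lambda=\varepsilon^{1/8}m$. The probability that $x$ is flat and $H(x)>\varepsilon^{1/8}$ is at most $C\varepsilon^{1/8}$. With (4.6), this gives $\mathbb EH\le10\beta+C\varepsilon^{1/8}+o(1)$. Comparing with (4.8) proves the lemma. ■

## 5. The Random Graphs.

*Proof of Lemma 2.1.* There are $4^m|Z|=Q^{0.1+o(1)}$ pairs $(\iota,z)$. We show that each property fails with probability $o(1)$.

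(a) Fix $(\iota,z)$. If a set $R$ of size $v$ violates (a), at least $(r-1)v$ pairs $(w,q)\in R\times[r]$ have $\pi_{\iota,z,q}(w)\in R$. The probability that such a set exists is at most
$$\sum_{1\le v\le Q/2}\binom Qv\binom{rv}v\Big(\frac vQ\Big)^{(r-1)v}\le\sum_{1\le v\le Q/2}\Big(\mathrm e^2r\,(v/Q)^{r-2}\Big)^v=O(1/Q).$$
Take a union bound over $(\iota,z)$.

(b) It suffices to consider a connected subgraph of some $X_\iota$. A violating subgraph with $v$ vertices has at least $1+\max\{1,v/m\}$ edges outside a spanning tree. Describe it by:

- its type and root, for which there are $Q^{1.1+o(1)}$ choices;
- a rooted spanning tree labeled by the $\Pi_q^{\pm1}$, with at most $(4\kappa)^v$ choices;
- the pairs (tree vertex, $q$) at which the extra edges start, with at most $2^{(r+1)v}$ choices.

Expose the tree edges first, which determines the vertex set. Then expose the extra edges one at a time. Each is a new query to a permutation, and lands in the vertex set with conditional probability at most $v/(Q-v)\le Q^{-0.7}$. Since $0.7(1+\max\{1,v/m\})\ge1.2+0.2v/m$, the failure probability is at most
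$$Q^{-0.1+o(1)}\sum_{v\ge1}\big(CQ^{-0.2/m}\big)^v.$$
This is $o(1)$, because $Q^{1/m}=P^{10}\to\infty$.

(c) Fix a type and a reduced word of length $\ell\le m$. Follow the word from a uniform vertex, exposing permutation entries as needed. Answer each new query with a uniform element of $W$, drawing again if that element is unavailable.

As long as the $W$-coordinates visited are distinct, each query is new, because the word is reduced. Thus, except with probability $(m+1)^2/Q$, these coordinates coincide with independent uniform elements $w_0,\dots,w_\ell$.

The coordinate $w_i$ contributes $\xi_{w_i}$ to the displacement if the next letter is $\Pi_0$, and $-\xi_{w_i}$ if the preceding letter is $\Pi_0^{-1}$. A reduced word excludes both happening together. So, outside the exceptional event, the displacement equals a sum $S$ of at most $\ell$ independent copies of $\xi$.

The coordinates of $S$ are independent and subgaussian with variance proxy $4\ell$. Hence $\mathbb E\exp(S_j^2/(16\ell))\le\sqrt2$, and
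$$\Pr\big[\|S\|>C_0\sqrt{\ell m}\big]\le2^{m/2}\exp(-C_0^2m/16).$$
There are at most $\kappa^{m+1}$ words. For a large enough constant $C_0$, the expected number of fast walks per vertex is therefore at most $2^{-m}$. Each has at most $m$ edges, so Markov's inequality gives (c).

(d) Fix $(\iota,z)$, and condition on all permutations other than $\pi_{\iota,z,1},\dots,\pi_{\iota,z,r}$. These $r$ permutations define only edges inside $T(\iota,z)$, so $\widehat X-T(\iota,z)$ is now determined. Let $\Gamma(t)$ be the ball of radius $m$ about $t$ in this graph, taken to be empty for $t\in T(\iota,z)$. For a map $\varphi$, put
$$B=\{t:|\varphi^{-1}(\Gamma(t))|\ge Q^{7/8}\}.$$
Each terminal lies in at most $\kappa^{m+1}$ balls, so $|B|\le\kappa^{m+1}Q^{1/8}$.

Fix $\varphi$ and a set $R$ of $\lceil10^{-5}Q\rceil$ elements that $\varphi$ maps outside $B$. Expose the values $\pi_{\iota,z,q}(w)$, for $w\in R$ and $q\in[r]$, one at a time. Each lies in $\varphi^{-1}(\Gamma(\varphi(w)))$ with conditional probability at most $2Q^{-1/8}$. There are at least $24Q$ such values. A union bound over $\varphi$ and $R$ bounds the failure probability by
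$$k^Q\,2^Q\,(2Q^{-1/8})^{24Q}\le(2^{25}/Q)^Q.$$
A final union bound over $(\iota,z)$ completes the proof. ■

## REFERENCES

[1] G. Alberti. Rank one property for derivatives of functions with bounded variation. *Proc. Roy. Soc. Edinburgh Sect. A* 123, 1993.

[2] S. Arora, L. Lovász, I. Newman, Y. Rabani, Y. Rabinovich, and S. Vempala. Local versus global properties of metric spaces. In *Proc. SODA 2006*.

[3] G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.* 34, 2005.

[4] M. Charikar, K. Makarychev, and Y. Makarychev. Local global tradeoffs in metric embeddings. *SIAM J. Comput.* 39, 2010.

[5] Q. Chen and W. Zhu. Almost tight hardness of approximation for 0-extension. arXiv:2611.33928, 2026.

[6] J. Chuzhoy and J. Naor. The hardness of metric labeling. *SIAM J. Comput.* 36, 2007.

[7] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis. The complexity of multiterminal cuts. *SIAM J. Comput.* 23, 1994.

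[8] J. Fakcharoenphol, C. Harrelson, S. Rao, and K. Talwar. An improved approximation algorithm for the 0-extension problem. In *Proc. SODA 2003*.

[9] J. Håstad. Some optimal inapproximability results. *J. ACM* 48, 2001.

[10] H. Karloff, S. Khot, A. Mehta, and Y. Rabani. On earthmover distance, metric labeling, and 0-extension. In *Proc. STOC 2006*.

[11] A. V. Karzanov. Minimum 0-extensions of graph metrics. *Europ. J. Combinat.* 19, 1998.

[12] R. Manokaran, J. Naor, P. Raghavendra, and R. Schwartz. SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling. In *Proc. STOC 2008*.

[13] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.

[14] Y. Ouyang, D. Spector, and C. B. Stockdale. A dimension-free weak-type (1,1) bound for the vector Riesz transform. Preprint, 2026. Cited from memory for the method only.

[15] R. Schwartz and N. Tur. The metric relaxation for 0-extension admits an $\Omega(\log^{2/3}k)$ gap. In *Proc. STOC 2021*; arXiv:2104.11670.
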